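\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\title{When Do the Exponents of Multivalued Shattering Add?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newenvironment{proof}{\medskip\noindent{\scshape Proof:}}{\hfill $\Box$\medskip\par}
\newcommand{\forb}{\mathsf{forb}}
\newcommand{\pr}{\mathsf{prod}}
\newcommand{\ord}{\mathrm{ord}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bF}{\mathbb{F}}

\begin{document}
\maketitle

\begin{abstract}
We show that the product construction of F\"uredi and Sali for multivalued forbidden
configurations can be wrong by an arbitrarily large power of $n$, when a finite list of
matrices is forbidden for each pair of symbols.

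More precisely, for every positive multiple $r$ of $19$ there is a finite list $\cF$ of simple
$(0,1)$-matrices without constant columns such that the largest binary code of length $n$
avoiding $\cF$ has $\Theta(n^r)$ words, whereas a ternary code avoiding $\cF$ on all three pairs
of symbols can have $n^{3r+r/95-1}$ words. Thus the multivalued Sauer lemma fails if
VC-dimension is replaced by the exponent of growth.

We also prove that it survives for an intermediate parameter. Suppose that on each pair of symbols
$i<j$ a $k$-ary code avoids the products of an $a_{i,j}$-dimensional cube with an identity, a
co-identity and a triangular matrix of fixed size. Then it has $O(n^p)$ words, where
$p=\sum a_{i,j}$. This contains both the $O(n^p)$ bound of F\"uredi and Sali and the boundedness
theorem of Anstee and Lu. Finally, in the original $(i,j)$-shattering problem the product
construction has the right leading constant if and only if the graph of pairs of symbols that may
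share a coordinate is triangle-free.

Whether a single matrix per pair can give a wrong order of magnitude remains open.
\end{abstract}

\section{Introduction}
We write $[n]=\{1,\ldots,n\}$ and $(k)=\{0,\ldots,k-1\}$. A code $\cC\subseteq (k)^n$ is identified
with the matrix whose rows are its words, and $\cC\vert_S$ is its projection to the coordinate set
$S$. A matrix is \emph{simple} if its rows are distinct. A matrix $A$ \emph{contains} the
configuration $F$ if some submatrix of $A$ is a row and column permutation of $F$; otherwise $A$
\emph{avoids} $F$. (Several of the papers cited below use the transposed convention.)

Let $K_s$ be the $2^s\times s$ matrix of all $(0,1)$-rows. Let $I_\ell$ be the $\ell\times\ell$
identity matrix, $I^c_\ell$ its $(0,1)$-complement, and $T_\ell$ the $\ell\times\ell$ matrix with
ones on and above the diagonal and zeros below it. The rows of the product $A\times B$ are all the
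concatenations of a row of $A$ with a row of $B$, and $K_0\times B=B$. A $(0,1)$-matrix
\emph{shatters} a set $S$ of columns if all $2^{|S|}$ patterns occur on $S$.

\begin{thm}\label{thm:sauer}
[{\rm Sauer \cite{Sa}, Perles and Shelah \cite{Sh}, Vapnik and Chervonenkis \cite{VC}; in this form
Pajor \cite{Pa}}]\enskip
A simple $(0,1)$-matrix has no more rows than shattered sets of columns. In particular, if it has
$n$ columns and avoids $K_s$, then it has at most $\sum_{i<s}\binom ni$ rows.
\end{thm}

For a $(0,1)$-matrix $F$ and symbols $i<j$, write $F(i,j)$ for the matrix in which $0$ has become
$i$ and $1$ has become $j$. A code \emph{$(i,j)$-shatters} $S$ if its projection to $S$ includes
$\{i,j\}^S$. Two theorems describe what happens when every pair of symbols is restricted separately.

\begin{thm}\label{thm:fs}
[{\rm F\"uredi and Sali \cite{FS}}]\enskip
For fixed $k$ and $s_{i,j}\ge1$, the largest code in $(k)^n$ that avoids $K_{s_{i,j}}(i,j)$ for all
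$i<j$ has $\Theta(n^p)$ words, where $p=\sum_{i<j}(s_{i,j}-1)$.
\end{thm}

\begin{thm}\label{thm:al}
[{\rm Anstee and Lu \cite{AL}; for $k=2$ Balogh and Bollob\'as \cite{BB}}]\enskip
For all $k,\ell\ge2$ there is a $\lambda=\lambda(k,\ell)$ such that every code over $(k)$ with at least
$\lambda$ words contains $I_\ell(i,j)$, $I^c_\ell(i,j)$ or $T_\ell(i,j)$ for some $i<j$.
\end{thm}
(The statement in \cite{AL} also allows the complement of $T_\ell$. This makes no difference, because
the complement of $T_{\ell+1}$ contains $T_\ell$.)

In both theorems the exponent of the $k$-ary problem is the sum of the exponents of
$\binom k2$ binary problems. We ask how far this principle extends.

A \emph{list} is a finite nonempty set $\cF$ of $(0,1)$-matrices, and $\forb(n,\cF)$ is the largest
size of a binary code of length $n$ avoiding all its members. A \emph{system}
$\bF=(\cF^{i,j})_{i<j}$ consists of a list for each pair of symbols. We let $\forb(n,k,\bF)$ be the
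largest size of a code in $(k)^n$ avoiding $F(i,j)$ whenever $F\in\cF^{i,j}$. If all the lists equal
$\cF$, we write $\forb(n,k,\cF)$. A list or a system is \emph{admissible} if its matrices are simple
and have no constant column. For admissible systems, the product construction of \cite{AGS,FS} gives
each pair its own set of coordinates and shows that
\begin{equation}\label{eq:prod}
 \forb(n,k,\bF)\ \ge\ \pr(n,\bF):=\max_{\sum n_{i,j}=n}\ \prod_{i<j}\forb(n_{i,j},\cF^{i,j}).
\end{equation}
F\"uredi and Sali stated this for one matrix per pair. They asked whether it gives the right order of
magnitude beyond the cases covered by Theorem~\ref{thm:fs}, and they posed the problem of sharp bounds
in Theorem~\ref{thm:fs} itself.

Ellis, Liu and Sali \cite{ELS} confirmed the order of magnitude when the same admissible matrix $F$ with
$s$ columns is used for all pairs and $\forb(n,\{F\})=\Theta(n^{s-2})$. They also gave other
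constructions for matrices with constant columns, to which (\ref{eq:prod}) does not apply. Anstee,
Dawson, Lu and Sali \cite{ADLS} studied systems in which all pairs but $(0,1)$ have the list
$\{I_\ell,I^c_\ell,T_\ell\}$, and showed in several cases that the binary problem then determines the
growth. We know of no earlier admissible system for which (\ref{eq:prod}) has the wrong order.

Our main result is that such systems exist, and that the error is a power of $n$.

\begin{thm}\label{thm:counter}
Let $b$ be a positive integer and $r=19b$. There is an admissible list $\cF$ such that
\[
 \forb(n,\cF)=\Theta(n^r),\qquad\hbox{but}\qquad \forb(n,3,\cF)\ge n^{3r+b/5-1}
\]
for all sufficiently large $n$.
\end{thm}

Here the product construction gives only $\Theta(n^{3r})$. In the ternary codes of
Theorem~\ref{thm:counter}, every submatrix with $m$ columns that uses just two symbols has $O(m^r)$
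distinct rows. For large $b$ these codes nevertheless have more than $n^{3.01r}$ words. In other
words, VC-dimensions add over pairs of symbols but VC-densities do not. We stress that $\cF$ has many
members, so the question for one matrix per pair is not settled by this example.

The second result gives a parameter, finer than the dimension, that does add. The \emph{order}
$\ord(\cF)$ of a list is the least $a\ge0$ such that, for some $\ell$, each of
\[
 K_a\times I_\ell,\qquad K_a\times I^c_\ell,\qquad K_a\times T_\ell
\]
contains a member of $\cF$.

\begin{thm}\label{thm:order}
Every system $\bF$ satisfies $\forb(n,k,\bF)=O(n^p)$, where $p=\sum_{i<j}\ord(\cF^{i,j})$.
If $\bF$ is admissible and $\forb(n,\cF^{i,j})=\Omega(n^{\ord(\cF^{i,j})})$ for all $i<j$, then
$\forb(n,k,\bF)=\Theta(\pr(n,\bF))=\Theta(n^p)$.
\end{thm}

This includes the upper bound in Theorem~\ref{thm:fs}, Theorem~\ref{thm:al} (which is the base case of
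the proof), and the result of \cite{ELS} quoted above. It also applies to single matrices with $s$
columns and exponent $s-g$ for arbitrarily large $g$; see Section~\ref{sec:hier}.

The third result concerns sharp bounds. For an admissible system let $\Gamma(\bF)$ be the graph on
$(k)$ whose edges are the pairs with $K_1\notin\cF^{i,j}$. These are the pairs of symbols that are
allowed to occur in the same column.

\begin{thm}\label{thm:triangle}
Let $\bF$ be an admissible system.
\begin{enumerate}
\item[\rm(a)] If $\Gamma(\bF)$ is triangle-free, then $\forb(n,k,\bF)=\pr(n,\bF)$ for every $n$.
\item[\rm(b)] If $\cF^{i,j}=\{K_{s_{i,j}}\}$ for all $i<j$ and $\Gamma(\bF)$ has a triangle, then
\[ \liminf_{n\to\infty}\ \forb(n,k,\bF)/\pr(n,\bF)>1. \]
\item[\rm(c)] If $k=3$ and all three lists are $\{K_{d+1}\}$ with $d\ge1$, then this limit inferior is
at least $2^{d/4}$.
\end{enumerate}
\end{thm}
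Part (a) is a direct extension of the exact result in \cite{FS}, where $\Gamma(\bF)$ is a star and the
matrices are complete. Part (b) shows that the product formula for shattering extends no further.

\section{A hierarchy of growth parameters}\label{sec:hier}
Three numbers measure the strength of a list. Its \emph{dimension} $\dim(\cF)$ is the least $d$ such
that $K_{d+1}$ contains a member of $\cF$. Its order was defined above. Its \emph{exponent} is
\[ \beta(\cF)=\limsup_{n\to\infty}\frac{\log\forb(n,\cF)}{\log n}. \]
Each of $I_2$, $I_2^c$, $T_2$ contains $K_1$, so $\ord(\cF)\le\dim(\cF)$. Together with the case $k=2$
of Theorem~\ref{thm:order}, this gives
\begin{equation}\label{eq:hier}
 \beta(\cF)\le\ord(\cF)\le\dim(\cF).
\end{equation}
By Theorem~\ref{thm:fs}, the sum of the dimensions bounds the exponent of $\forb(n,k,\bF)$.
Theorem~\ref{thm:order} moves this statement one step down in (\ref{eq:hier}), and
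Theorem~\ref{thm:counter} shows that it cannot be moved to the bottom.

The order of a single simple matrix $F$ with $s$ columns is easy to read off. Let $g(F)$ be the largest
$g$ for which $F$ has $g$ columns no two of which share a $1$, has $g$ columns no two of which share a
$0$, and has $g$ columns that form a chain in the coordinatewise order. If $F$ is contained in
$K_a\times I_\ell$, at least $s-a$ of its columns come from $I_\ell$. Conversely, a simple $F$ with $g$
columns of the first kind is contained in $K_{s-g}\times I_{g+1}$. The other two kinds behave in the
same way, so
\[ \ord(\{F\})=s-g(F),\qquad\hbox{while}\qquad \dim(\{F\})\ge s-1 . \]

Anstee and Fleming \cite{AF} proved that $\forb(n,\{F\})=\Theta(n^{s-1})$ if $g(F)=1$. If $g(F)\ge2$,
the order is at most $s-2$. So Theorem~\ref{thm:order} yields the following, which is due to
\cite{ELS} when all the matrices are equal.

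\begin{cor}
Suppose that each $\cF^{i,j}$ consists of one admissible matrix with $s_{i,j}$ columns, and that
$\forb(n,\cF^{i,j})=\Omega(n^{s_{i,j}-2})$. Then $\forb(n,k,\bF)=\Theta(\pr(n,\bF))$.
\end{cor}

For an example with a larger gap between order and dimension, let $g\ge2$ and $s\ge3g$, and fix three
disjoint $g$-subsets of $[s]$. Let $F$ consist of all $(0,1)$-rows of length $s$ that have at most one
$1$ on the first set, have at most one $0$ on the second, and are nondecreasing on the third. Its order
is at most $s-g$. It has a row with $s-g+1$ ones, so it is avoided by the code of all words with at
most $s-g$ ones. Hence
\[ \forb(n,k,\{F\})=\Theta\bigl(n^{(s-g)\binom k2}\bigr). \]
The list $\{I_\ell,I^c_\ell,T_\ell\}$ has order $0$. Thus Theorem~\ref{thm:order} also gives a positive
answer to Problem~1.5 of \cite{ADLS} for every matrix $F$, simple or not, with
$\forb(n,\{F\})=\Theta(n^{\ord(\{F\})})$.

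To pass from three symbols to more we use the product construction in a slightly more general form.

\begin{lem}\label{lem:product}
Let $\bF$ be admissible, and let $Q_1,\ldots,Q_m\subseteq(k)$ be such that every pair of symbols lies in
exactly one of them. Let $\cC_\mu$ be a code over $Q_\mu$ that avoids the configurations forbidden for
the pairs inside $Q_\mu$. Then $\cC_1\times\cdots\times\cC_m$ avoids all configurations of $\bF$.
\end{lem}
\begin{proof}
Every column of $F(i,j)$ has both symbols. So in a copy of $F(i,j)$ all columns belong to the one factor
$\cC_\mu$ with $i,j\in Q_\mu$. As $F$ is simple, the rows of the copy come from distinct words of
$\cC_\mu$, which is impossible.
\end{proof}
Note also that appending a constant column never creates an admissible configuration. Applying
Lemma~\ref{lem:product} with one triple and the remaining pairs, we get the following from
Theorem~\ref{thm:counter}.

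\begin{cor}
For every $k\ge3$ and every $M$ there is an admissible list $\cF$ such that
$\forb(n,k,\cF)\ge n^M\,\forb(n,\cF)^{\binom k2}$ for all sufficiently large $n$.
\end{cor}

\section{Proofs}
We prove Theorem~\ref{thm:order} first and then Theorem~\ref{thm:counter}. The two proofs are
independent.

\subsection{Orders add}
The standard induction \cite{FS,ELS} deletes a coordinate and passes to the words that occurred with both
$i$ and $j$ there. This lowers the order for the pair $(i,j)$ by one. However, it makes no progress if
that order is already $0$, and the induction gives no control over which pair occurs. We get this
control by passing to a suitable projection first.

Fix $k,\ell\ge2$ and $\lambda=\lambda(k,\ell)$. For a vector $\vec a=(a_{i,j})$ of nonnegative integers
with sum $p$, let $f_{\vec a}(n)$ be the largest size of a code in $(k)^n$ that avoids
$(K_{a_{i,j}}\times X)(i,j)$ for all $i<j$ and all $X\in\{I_\ell,I^c_\ell,T_\ell\}$. Put
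$f_{\vec a}(0)=1$. It suffices to show that $f_{\vec a}(n)=O(n^p)$, since the last assertion of
Theorem~\ref{thm:order} then follows from (\ref{eq:prod}).

The first lemma is the main step of Haussler's packing argument \cite{Ha}, adapted to $k$ symbols. It
uses a theorem of Haussler, Littlestone and Warmuth \cite{HLW}: a binary code that shatters no set of
size $d+1$ has at most $d$ times as many pairs at Hamming distance one as it has words.

\begin{lem}\label{lem:centres}
Suppose that $\cC\subseteq(k)^n$ does not $(i,j)$-shatter a set of size $q_{i,j}+1$ for any $i<j$, and
let $q=\sum q_{i,j}$. For $0\le m<n$ there are an $m$-set $W\subset[n]$ and words $z(x)$, $x\in\cC$,
such that $z(x)$ depends only on $x\vert_W$ and
\[ \frac1{|\cC|}\sum_{x\in\cC}\dist(x,z(x))\le\frac{2qn}{m+1}. \]
\end{lem}
\begin{proof}
Let $P$ be any subset of a projection of $\cC$. Join two words of $P$ if they differ in exactly one
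coordinate, and label the edge with the two symbols found there. In a connected component of the edges
labelled $\{i,j\}$, every nonconstant coordinate carries only $i$ and $j$. So the theorem just quoted
applies to the component with $d=q_{i,j}$. Summing over components and labels, we see that $P$ spans at
most $q|P|$ edges. Now let $w$ be a probability distribution on a projection of $\cC$. Applying this to
the sets $\{y:w(y)>t\}$ and integrating over $t>0$, we get
\begin{equation}\label{eq:min}
 \sum_{\{y,y'\}\ \mathrm{edge}}\min\{w(y),w(y')\}\le q .
\end{equation}

For $W\subset[n]$, let $x$ be uniform in $\cC$, and let $x'$ be uniform among the codewords that agree
with $x$ on $W$. For $v\notin W$ put $\pi(W,v)=\Pr(x_v\ne x'_v)$. Fix a set $W'$ of size $m+1$, and let
$w$ be the distribution of $x\vert_{W'}$. For $v\in W'$, the number $\pi(W'\setminus\{v\},v)$ is the sum
of $w(y)w(y')/w(\Lambda)$ over the ordered pairs $y,y'$ differing only in $v$. Here $\Lambda$ is the set of
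words that agree with $y$ outside $v$. Each term is at most $\min\{w(y),w(y')\}$, so (\ref{eq:min}) gives
\[ \sum_{v\in W'}\pi(W'\setminus\{v\},v)\le2q. \]
Therefore the average of $\pi(W,v)$ over all $m$-sets $W$ and all $v\notin W$ is at most $2q/(m+1)$. For
some $W$ we thus have
\[ \mathbb E\,\dist(x,x')=\sum_{v\notin W}\pi(W,v)\le \frac{2qn}{m+1}. \]
In each class of codewords with the same restriction to $W$, take as $z(x)$ a member whose average
distance from the class is smallest.
\end{proof}

Let $\cC$ be a code satisfying the restrictions that define $f_{\vec a}$. Call the pair $\{i,j\}$
\emph{active} if $a_{i,j}\ge1$. A coordinate is \emph{active in} $\cB\subseteq\cC$ if the entries of some
two words of $\cB$ in this coordinate form an active pair. By Theorem~\ref{thm:al}, any $\lambda$
codewords contain $X(i,j)$ for one of the three matrices $X$ and some $i<j$. This pair must be active, so
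\begin{equation}\label{eq:active}
 \hbox{every set of at least $\lambda$ codewords has an active coordinate.}
\end{equation}
The next lemma chooses maximal kernels, in the manner of the delta-system method \cite{Fu}.

\begin{lem}\label{lem:kernels}
Let $\cB\subseteq\cC$ consist of at least $\lambda$ words, all within distance $\rho$ of a word $z$. For
$U\subseteq[n]$ let $N(\cB,U)$ count the pairs $(y,v)$ such that $y\in\cB\vert_U$, $v\notin U$, and $v$ is
active in $\{x\in\cB:x\vert_U=y\}$. If $U$ is a uniformly random subset of $[n]$, then
\[ \mathbb E\,N(\cB,U)\ge\frac{|\cB|}{2k\lambda\,4^{\rho}}. \]
\end{lem}
\begin{proof}
Put $D(x)=\{(v,x_v):x_v\ne z_v\}$. As long as at least $\lambda$ words of $\cB$ remain, choose an
inclusion-maximal set $J$ for which at least $\lambda$ of the remaining words satisfy $J\subseteq D(x)$.
Let $\cB_J$ be the set of these words, and remove it. The chosen sets $J$ are distinct. At least
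$\lambda$ words are removed and fewer than $\lambda$ are left, so $\sum_J|\cB_J|\ge|\cB|/2$.

Let $A_J$ be the set of coordinates active in $\cB_J$. It is nonempty by (\ref{eq:active}), and it is
disjoint from the coordinates occurring in $J$. By the maximality of $J$, for each $v\in A_J$ and each
symbol other than $z_v$, fewer than $\lambda$ words of $\cB_J$ have this symbol at $v$. The words of
$\cB_J$ that agree with $z$ on all of $A_J$ form a set with no active coordinate, so there are fewer than
$\lambda$ of them. Hence
\[ |\cB_J|\le\lambda\bigl(1+(k-1)|A_J|\bigr)\le k\lambda|A_J|,
 \qquad\hbox{and so}\qquad \sum_J|A_J|\ge\frac{|\cB|}{2k\lambda}. \]

For $v\in A_J$ fix two words $x,x'\in\cB_J$ that make $v$ active. At most $2\rho$ coordinates occur in
$D(x)\cup D(x')$, and $v$ is one of them. With probability at least $4^{-\rho}$, those among them that lie
in $U$ are exactly the coordinates of $J$. In that case $v\notin U$, and $x$ and $x'$ have the same
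restriction $y$ to $U$, so $(y,v)$ is counted by $N(\cB,U)$. Moreover $J$ can be recovered from $y$, as
the set of its deviations from $z\vert_U$. Thus different pairs $(J,v)$ give different pairs $(y,v)$, and
the bound follows.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:order}.}
We use induction on $p$. The case $p=0$ is Theorem~\ref{thm:al}. Let $p\ge1$. By the induction hypothesis
there is a $c'$ such that $f_{\vec a\,'}(n')\le c'n^{p-1}$ whenever $0\le n'\le n$, $n\ge1$, and
$\vec a\,'$ is obtained by lowering a positive entry of $\vec a$ by one.

Let $\cC$ have length $n\ge1$ and size $f_{\vec a}(n)$. Since $K_{a+\ell}$ contains $K_a\times I_\ell$,
Lemma~\ref{lem:centres} applies with $q=p+\ell\binom k2$. Take $m=\lfloor n/(8\lambda)\rfloor$ and
$\rho=32q\lambda$. The average of $\dist(x,z(x))$ is at most $\rho/2$, so at least half of the codewords
satisfy $\dist(x,z(x))\le\rho$. Group these codewords by their restriction to $W$. There are at most
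$f_{\vec a}(m)$ groups.

Suppose that $|\cC|>4\lambda f_{\vec a}(m)$. Then the groups with at least $\lambda$ words contain at
least $|\cC|/4$ words altogether. By Lemma~\ref{lem:kernels} there is a set $U$ such that, summing over
these groups,
\[ \sum_{\cB}N(\cB,U)\ge\frac{|\cC|}{8k\lambda\,4^\rho}. \]
Consider a pair $(y,v)$ counted for a group $\cB$. The group is constant on $W$, so $v\notin W\cup U$, and
$\cB$ and $y$ determine a word of $\cC\vert_{W\cup U}$. Different choices of $(\cB,y)$ determine different
words. By the pigeonhole principle there are a coordinate $v\notin W\cup U$, an active pair $\{i,j\}$ and
a code $\cC'\subseteq\cC\vert_{W\cup U}$ with
\[ |\cC'|\ge\frac{\gamma|\cC|}{n},\qquad \gamma=\frac1{8k\lambda\,4^\rho\binom k2}, \]
such that every word of $\cC'$ extends both by $i$ and by $j$ to a word of
$\cC\vert_{W\cup U\cup\{v\}}$. The code $\cC'$ inherits all the restrictions of $\cC$. It also avoids
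$(K_{a_{i,j}-1}\times X)(i,j)$ for each of the three matrices $X$, since otherwise the column $v$ would
complete $(K_{a_{i,j}}\times X)(i,j)$ in $\cC$. So $|\cC'|\le c'n^{p-1}$.

We have proved that
\[ f_{\vec a}(n)\le\max\Bigl\{4\lambda\, f_{\vec a}\bigl(\lfloor n/(8\lambda)\rfloor\bigr),\
   \frac{c'}{\gamma}\,n^p\Bigr\}. \]
Since $4\lambda(8\lambda)^{-p}<1$ and $f_{\vec a}(0)=1$, induction on $n$ gives
$f_{\vec a}(n)\le\max\{4\lambda,c'/\gamma\}\,n^p$ for all $n\ge1$. \hfill$\Box$

\subsection{Exponents need not add}
The code will be a union of product constructions, indexed by a label $\theta$. For each label and each
pair of symbols we take the cliques of a random graph $G_\theta$. One graph gives an almost extremal
binary code, while the union over all labels would be too large. We therefore place some vertices of every
clique in a set $L_\theta$, and write the third symbol on the coordinates outside $L_\theta$. A submatrix
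in two symbols then uses either few of these special coordinates or few labels, and in both cases it is
small. Shrinking to $L_\theta$ has a price, but the number of labels more than repays it.

A submatrix in two symbols is a fully defined part of a partial concept class in the sense of
\cite{AHHM}. Such parts can be much simpler than any completion of the class \cite{AHHM,BKT}. Our setting
is more restrictive, because the symbol that hides entries from one pair is itself constrained by the
other two pairs.

\paragraph{Parameters.} Fix $b\ge1$ and put
\[ r=19b,\quad R=20b,\quad c=13b,\quad d=6b+2,\quad s=\frac1b\binom R2=10(20b-1), \]
\[ h=\frac{2b}5,\qquad \delta=\frac1{15}+\frac1{6b},\qquad
   \varepsilon=\frac1s\Bigl(1+\frac1{12b}\Bigr). \]
Then $R\le s$, $\delta<1$, and
\begin{equation}\label{eq:par}
 c+d=r+2,\qquad (d-1)\delta>h+1,\qquad \varepsilon\binom R2=b+\frac1{12},\qquad
 \varepsilon\binom c2>h .
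\end{equation}
For the last inequality note that
$\varepsilon\binom c2>b\cdot\frac{13}{20}\cdot\frac{13b-1}{20b-1}\ge b\cdot\frac{13}{20}\cdot\frac{12}{19}>\frac{2b}5$.
Fix an integer $t\ge s$ such that
\begin{equation}\label{eq:t}
 hd+s-\frac t{12b}\le-R-1 .
\end{equation}
Below, $K_{s,t}$ is the complete bipartite graph, and all implied constants may depend on $b$.

\paragraph{The list.} For a $(0,1)$-matrix $A$, let $H(A)$ be the graph on the columns of $A$ in which two
columns are adjacent if they lie in a common shattered $(r+1)$-set. Call $A$ \emph{crowded} if
\begin{enumerate}
\item[(C1)] $A$ has $d$ pairwise disjoint shattered $(r+1)$-sets, and
\item[(C2)] $H(A)$ contains $K_{s,t}$.
\end{enumerate}
The list $\cF$ consists of $K_{R+1}$ and of all crowded simple matrices that have at most $(d+st)(r+1)$
columns and no constant column. It is finite and admissible. Every crowded matrix contains a member of
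$\cF$: keep the columns of at most $d+st$ shattered sets that witness (C1) and (C2), and delete repeated
rows.

To bound $\forb(n,\cF)$ we need an estimate of Alon and Shikhelman \cite{AS}, whose short proof we recall.

\begin{lem}\label{lem:cliques}
For fixed $1\le q\le\sigma\le t$, a $K_{\sigma,t}$-free graph on $n$ vertices has
$O\bigl(n^{q-\binom q2/\sigma}\bigr)$ cliques of size $q$.
\end{lem}
\begin{proof}
The case $q=1$ is trivial, so let $q\ge2$. Neighbourhoods are $K_{\sigma-1,t}$-free. By induction on $q$, a
vertex $v$ lies in $O(\deg(v)^\alpha)$ cliques of size $q$, where
$\alpha=q-1-\binom{q-1}2/(\sigma-1)$ and $0<\alpha\le\sigma$. From
$\sum_v\binom{\deg(v)}\sigma\le(t-1)\binom n\sigma$ we get $\sum_v\deg(v)^\sigma=O(n^\sigma)$. H\"older's
inequality now gives $\sum_v\deg(v)^\alpha=O(n^{1-\alpha/\sigma+\alpha})$, and
$1-\alpha/\sigma+\alpha=q-\binom q2/\sigma$.
\end{proof}

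\begin{prop}\label{prop:binary}
$\forb(n,\cF)=\Theta(n^r)$.
\end{prop}
\begin{proof}
The words with at most $r$ ones shatter no $(r+1)$-set, so they avoid $\cF$. This gives the lower bound.

Let $A$ be a simple matrix with $n$ columns that avoids $\cF$. Then $A$ is not crowded. If (C1) fails,
delete the columns of a maximal family of disjoint shattered $(r+1)$-sets. Fewer than $d(r+1)$ columns are
deleted, and what is left shatters no $(r+1)$-set. By Theorem~\ref{thm:sauer}, $A$ has $O(n^r)$ rows.

If (C2) fails, then $H(A)$ is $K_{s,t}$-free. A shattered set of size $q>r$ is a clique of $H(A)$, and
$q\le R$ because $A$ avoids $K_{R+1}$. The function $q-\binom q2/s$ is increasing for $q\le s$, and at
$q=R$ it equals $R-b=r$. By Lemma~\ref{lem:cliques} there are $O(n^r)$ shattered sets of size greater than
$r$. There are also $O(n^r)$ sets of size at most $r$, so Theorem~\ref{thm:sauer} again gives $O(n^r)$ rows.
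\end{proof}

\paragraph{Two random choices.} Let $N$ be large, let $U$ and $V$ be disjoint sets of size $N$, and let
$\Omega_0$ be a set of $\lceil N^h\rceil$ \emph{labels}.

\begin{lem}\label{lem:L}
There are sets $L_\theta\subseteq U$, $\theta\in\Omega_0$, each of size at least $N^{1-\delta}/2$, such that
\begin{enumerate}
\item[\rm(L1)] any $d$ elements of $U$ lie together in $L_\theta$ for fewer than $d$ labels $\theta$;
\item[\rm(L2)] the family of the sets $L_\theta$ shatters no $d$-subset of $U$.
\end{enumerate}
\end{lem}
\begin{proof}
Put each $u$ into each $L_\theta$ independently with probability $N^{-\delta}$. By Chernoff's bound, all the
sets are large enough with probability $1-o(1)$. If (L1) or (L2) fails, there are distinct
$u_1,\ldots,u_d$ and distinct $\theta_1,\ldots,\theta_d$ with $u_\mu\in L_{\theta_\nu}$ whenever
$\mu\ne\nu$. The expected number of such choices is $O(N^{d(1+h-(d-1)\delta)})$, which is $o(1)$ by
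(\ref{eq:par}).
\end{proof}

Fix such sets. A \emph{$\theta$-set} is the union of an $r$-subset of $V$ and a $b$-subset of $L_\theta$.
It has $R$ elements.

\begin{lem}\label{lem:G}
For each label $\theta$ there are a graph $G_\theta$ on $U\cup V$ and a family $Z_\theta$ of $\theta$-sets
that are cliques of $G_\theta$, such that
\begin{enumerate}
\item[\rm(G1)] the union of any $d$ or fewer of the graphs $G_\theta$ is $K_{s,t}$-free;
\item[\rm(G2)] $|x\cap x'|<c$ whenever $x\in Z_\theta$, $x'\in Z_{\theta'}$ and $\theta\ne\theta'$;
\item[\rm(G3)] the average of $|Z_\theta|$ over all labels is $\Omega(N^{r-b/15-1/4})$.
\end{enumerate}
\end{lem}
\begin{proof}
Let the $G_\theta$ be independent random graphs with edge probability $N^{-\varepsilon}$. Let $Z_\theta$
consist of the $\theta$-sets $x$ such that $x$ is a clique of $G_\theta$ and no $c$-subset of $x$ is a clique
of any other $G_{\theta'}$. Then (G2) always holds.

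For a given $x$ the two conditions are independent. The first has probability $N^{-b-1/12}$. The second
fails with probability at most $\binom Rc|\Omega_0|N^{-\varepsilon\binom c2}$, which is $o(1)$ by
(\ref{eq:par}). There are $\Omega(N^{r+b(1-\delta)})$ $\theta$-sets. So the average $Y$ of the numbers
$|Z_\theta|$ satisfies
\[ \mathbb E\,Y=\Omega\bigl(N^{r-b\delta-1/12}\bigr)=\Omega\bigl(N^{r-b/15-1/4}\bigr). \]
By the union bound and (\ref{eq:t}), the probability that (G1) fails is at most
\[ |\Omega_0|^d(2N)^{s+t}\bigl(dN^{-\varepsilon}\bigr)^{st}
   =O\bigl(N^{hd+s-t/(12b)}\bigr)=O(N^{-R-1}). \]
As $Y\le(2N)^R$ always, the outcomes violating (G1) contribute only $o(1)$ to $\mathbb E\,Y$. Hence some
outcome satisfies both (G1) and (G3).
\end{proof}

\paragraph{The code.} There are three pairs $e\subset\{0,1,2\}$. For each of them take a copy $U_e\cup V_e$
of $U\cup V$. These $6N$ points are the coordinates. The code $\cC$ has one word for each choice of a label
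$\theta$ and of three sets $x_{01},x_{02},x_{12}\in Z_\theta$. If $e=\{i,j\}$ with $i<j$, and $l$ is the
third symbol, then on the copy belonging to $e$ this word has
\[ j\ \hbox{ on } x_e,\qquad l\ \hbox{ on } U\setminus L_\theta,\qquad i\ \hbox{ everywhere else.} \]
The word determines the sets $x_e$, and by (G2) these determine $\theta$. By convexity and (G3),
\begin{equation}\label{eq:size}
 |\cC|=\sum_\theta|Z_\theta|^3=\Omega\bigl(N^{h+3(r-b/15-1/4)}\bigr)=\Omega\bigl(N^{3r+b/5-3/4}\bigr).
\end{equation}

\begin{prop}\label{prop:avoid}
The code $\cC$ avoids $F(i,j)$ for all $F\in\cF$ and all $i<j$.
\end{prop}
\begin{proof}
Let $e=\{i,j\}$ with $i<j$, and let $A$ be a submatrix of $\cC$ all of whose entries lie in $e$. We view $A$
as a $(0,1)$-matrix, and show that it shatters no $(R+1)$-set and is not crowded. Call a column of $A$
\emph{own} if it is in $U_e\cup V_e$, and \emph{foreign} otherwise.

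Consider a foreign column, in the copy belonging to $e'\ne e$. The pairs $e$ and $e'$ share exactly one
symbol. If the column is in $V_{e'}$, its entries lie in $e\cap e'$, so it is constant in $A$. If it is the
copy of $u\in U$, then in a row of $A$ with label $\theta$ it carries the shared symbol when $u\in L_\theta$,
and the other symbol of $e$ when $u\notin L_\theta$. This has two consequences. First, rows of $A$ with the
same label agree on all foreign columns. Second, a shattered set of foreign columns consists of copies of
distinct elements of $U$, and these elements are shattered by the sets $L_\theta$. By (L2) it has at most
$d-1$ members.

Now let $S$ be a set of at least $r+1$ columns shattered by $A$, and let $S'$ be the set of its own columns.
Then $|S'|\ge r+2-d=c$. A row that has $j$ throughout $S'$ satisfies $S'\subseteq x_e$, so by (G2) all such
rows have the same label. They therefore agree on the foreign columns. Since $S$ is shattered, it follows
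that $S=S'$. Thus $S\subseteq x_e$ for some row of $A$. In particular:
\begin{itemize}
\item $|S|\le R$;
\item $S$ is a clique of $G_\theta$, where $\theta$ is the label of a row of $A$;
\item $S$ meets $U_e$, because $x_e$ has only $r$ elements in $V$.
\end{itemize}

Suppose that $A$ satisfies (C1). By the last item, $A$ has at least $d$ columns in $U_e$. The third symbol
does not occur in $A$, so the corresponding elements of $U$ lie in $L_\theta$ for the label $\theta$ of every
row of $A$. By (L1), fewer than $d$ labels occur in $A$. By the second item, all edges of $H(A)$ lie in the
union of the graphs with these labels. By (G1), $A$ does not satisfy (C2).
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:counter}.} The binary bound is Proposition~\ref{prop:binary}. For the
ternary bound take $N=\lfloor n/6\rfloor$ and pad $\cC$ with constant columns. By
Proposition~\ref{prop:avoid} and (\ref{eq:size}), $\forb(n,3,\cF)=\Omega(n^{3r+b/5-3/4})$, which exceeds
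$n^{3r+b/5-1}$ for large $n$. \hfill$\Box$

\section{Forbidden complete configurations}
In this section we prove Theorem~\ref{thm:triangle}. For (a), note that the symbols in a column of a code
avoiding $\bF$ form a clique of $\Gamma(\bF)$. So every nonconstant column has exactly two symbols. If
$n_{i,j}$ columns have the symbols $i$ and $j$, the projection to them has at most
$\forb(n_{i,j},\cF^{i,j})$ words. A codeword is determined by these projections. Since $\forb(n,\cF)$ is
nondecreasing in $n$ for admissible $\cF$, the code has at most $\pr(n,\bF)$ words, and (\ref{eq:prod})
gives equality.

For (b) and (c) we show that two different products fit on the same coordinates. Identify three symbols
with $\mathbb Z_3$, and let $d_0,d_1,d_2\ge1$. Divide the coordinates into $m$ \emph{blocks}, and each block
into three \emph{parts} numbered by $\mathbb Z_3$. The \emph{base word} has the symbol $\alpha$ on part
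$\alpha$ of every block. A change of an entry from $\alpha$ to $\alpha+1$, or from $\alpha+1$ to $\alpha$,
has \emph{type} $\alpha$. Let $\mathcal D$ be the set of words that arise from the base word by at most
$d_\alpha$ changes of type $\alpha$, for each $\alpha$, subject to the following rule. In each block, either
\begin{itemize}
\item every change adds $1$, or
\item every change subtracts $1$, and each of the three parts has at least one change.
\end{itemize}

\begin{prop}\label{prop:cyclic}
The code $\mathcal D$ does not $(\alpha,\alpha+1)$-shatter any set of size $d_\alpha+1$.
\end{prop}
\begin{proof}
By symmetry let $\alpha=0$. Let $S$ be a nonempty subset of one block. We claim that there is a
$(0,1)$-pattern on $S$ such that every codeword with this pattern has at least $|S|$ changes of type $0$ in
that block. Combining these patterns over the blocks gives a missing pattern on any set of size $d_0+1$.

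If $S$ misses part $2$, prescribe $1$ on part $0$ and $0$ on part $1$. These are $|S|$ changes of type $0$.
On part $2$, the symbol $0$ requires adding $1$ and the symbol $1$ requires subtracting $1$. So if $S$
contains a coordinate $v$ of part $2$ and another coordinate $u$, we can prescribe a change at $u$ and a
change in the opposite direction at $v$. No codeword has such a pattern. Finally, if $S=\{v\}$ lies in part
$2$, prescribe $1$. Then the changes in this block subtract $1$, so there is a change in part $1$, and it
has type $0$.
\end{proof}

\paragraph{Proof of (b).} Put $d_{i,j}=s_{i,j}-1$ and $p=\sum d_{i,j}$, and take a partition $(n_{i,j})$
attaining $\pr(n,\bF)$. By Theorem~\ref{thm:sauer}, $\pr(n,\bF)=\Theta(n^p)$, which forces
$n_{i,j}=\Omega(n)$ whenever $d_{i,j}\ge1$. Identify a triangle of $\Gamma(\bF)$ with $\mathbb Z_3$, and write
$d_\alpha$ and $n_\alpha$ for the values belonging to $\{\alpha,\alpha+1\}$. Form $\mathcal D$ with one block,
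whose parts have sizes $n_0,n_1,n_2$. The words of the first kind number
$\prod_\alpha\sum_{i\le d_\alpha}\binom{n_\alpha}i$. This is the contribution of the triangle to
$\pr(n,\bF)$, and it is $O(n^{d_0+d_1+d_2})$. The words of the second kind number at least
$\prod_\alpha\binom{n_\alpha}{d_{\alpha-1}}=\Omega(n^{d_0+d_1+d_2})$. By Lemma~\ref{lem:product} and
Proposition~\ref{prop:cyclic} we may replace the three factors of the triangle by $\mathcal D$. This gains a
factor $1+\Omega(1)$. \hfill$\Box$

\paragraph{Proof of (c).} Use $m=d$ blocks, with all parts of size $N=\lfloor n/(3d)\rfloor$. We count the
words with exactly $d$ changes of each type. If only additions are used, such a word is given by three
$d$-subsets of a set of size $dN$, one for each type. Let $\varphi$ be the number of blocks met by all three
subsets. In each of these blocks we may instead shift the changes cyclically to the next part and make them
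subtractions. This keeps the number of changes of each type, and all the words obtained are distinct. So for
three independent uniformly random $d$-subsets,
\[ |\mathcal D|\ge\binom{dN}d^3\,\mathbb E\,2^\varphi\ge\binom{dN}d^3\,2^{\mathbb E\varphi}. \]
A random $d$-subset misses a given block with probability at most $(1-1/d)^d\le1/e$. Hence
$\mathbb E\,\varphi\ge d(1-1/e)^3>d/4$. On the other hand, the inequality of arithmetic and geometric means
gives $\pr(n,\bF)=(1+o(1))\bigl((n/3)^d/d!\bigr)^3=(1+o(1))\binom{dN}d^3$. \hfill$\Box$

\section{Open problems}
The main question left open is the one for single matrices. Can (\ref{eq:prod}) have the wrong order of
magnitude when every $\cF^{i,j}$ consists of one admissible matrix? By Theorem~\ref{thm:order}, a
counterexample needs a matrix $F$ with $s$ columns for which $\forb(n,\{F\})$ is not of order $n^{s-g(F)}$.
Even the binary problem is poorly understood for such matrices, and there too products need not be optimal
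\cite{ASW}.

For lists, we do not know how large the loss can be. Is the exponent of $\forb(n,3,\cF)$ at most
$C\beta(\cF)$ for an absolute constant $C$ and all admissible lists $\cF$? Theorem~\ref{thm:counter} shows
that $C$ would have to be at least $3+1/95$. We made no effort to optimize this number.

All three pairs of symbols carry large codes in our example. It therefore leaves open the general case of
the problem in \cite{ADLS}, where only one pair does.

Finally, the leading constant in Theorem~\ref{thm:fs} is unknown whenever $\Gamma(\bF)$ has a triangle. In
the smallest case, $k=3$ with $s_{i,j}=2$ for all pairs, the product has $(1+o(1))n^3/27$ words and the code
$\mathcal D$ has $(2+o(1))n^3/27$. Is the latter asymptotically optimal?

\end{document}
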